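\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{thme}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\D}{\mathcal{D}}
\newcommand{\fin}{\hfill$\blacksquare$}

\begin{document}
\title{The Sharp Event Count for Prescribed-Time Event-Triggered and Self-Triggered Boundary Control of a Class of Parabolic PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many control updates are needed to bring a parabolic PDE exactly to rest at a prescribed time $T$. The plant is a reaction-diffusion equation on the unit interval with constant coefficients, diffusivity $\varepsilon$, and Robin actuation. Let $N(t)$ count the updates up to time $t$. We prove that every square-integrable zero-order-hold input that steers a nonzero state to zero satisfies $\limsup_{t\uparrow T}(T-t)N(t)\geq 1/(2\pi\varepsilon)$, whatever mechanism generates the events. We then construct a global observer-based self-triggered control (STC) with bounded input for which $(T-t)N(t)$ converges to this constant. The proof shows that the switching times of the classical time-optimal bang-bang control satisfy $T-t_j\sim 1/(2\pi\varepsilon j)$. Finally, for updates that are periodic in the clock $1/(T-t)$, we prove that a linear controller with bounded input exists if the period is below $2\pi\varepsilon$, and that no square-integrable input succeeds if it is above. The designs cover collocated and anti-collocated sensing. They assume an exact model and a continuously available, noise-free boundary measurement.
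\end{abstract}

\section{Introduction}
In event-triggered control (ETC), the input is held constant until a triggering mechanism requests a new value. The mechanism may be monitored in continuous time (CETC), checked on a grid (periodic ETC, or PETC), or replaced by a rule that schedules the next event in advance (self-triggered control, or STC) \cite{heemels}. For boundary control of reaction-diffusion PDEs, sampled-data designs appear in \cite{kk} and CETC designs in \cite{ekk,rdk}. Rathnayake and Diagne \cite{rd} obtained observer-based PETC and STC. Their STC requires collocated sensing, known bounds on the initial state, and a large enough Robin coefficient. Sampled output feedback for heat equations is also studied in \cite{llw}, and an abstract observer-based theory for bounded input and output operators is given in \cite{baloul}. These works provide sufficient conditions for exponential convergence. The purpose of triggering is to save updates, so one would also like to know how many updates a task requires, and how much is gained by letting their times depend on the state.

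We answer both questions for the task of reaching the equilibrium exactly at a prescribed time $T$. Without a hold, this can be done in open loop \cite{fr} and by time-varying backstepping feedback \cite{cn,epep,skv}. The time-optimal input under an amplitude constraint is bang-bang \cite{schmidt,ms}. In related optimal control problems the switchings are known to accumulate at most at the final time (see \cite{tw} and its references), and rapid terminal oscillations of null controls are familiar from computations \cite{mz}. Time-optimal sampled-data control to a ball is treated in \cite{wyz}. To our knowledge, neither the least possible rate at which updates accumulate nor the rate for the bang-bang control has been determined.

This paper shows that the two rates coincide: the critical number of updates up to time $t$ is
\begin{equation*}
\frac{1}{2\pi\varepsilon(T-t)}.
\end{equation*}
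The constant does not depend on the reaction coefficient, the Robin coefficient, or the initial state. Theorem \ref{th1} gives the lower bound, in the sense of a limit superior, for square-integrable inputs. It counts only sign changes, so it also applies to continuous inputs. Theorem \ref{th2} attains the bound with a global observer-based STC, which needs none of the three restrictions listed above. Theorem \ref{th3} shows that a grid fixed in advance comes arbitrarily close to it. For this task, therefore, state-dependent timing does not improve the infimum of the leading constant. All results concern the nominal plant with a continuous, noise-free measurement.

The main tool is a comparison principle: a boundary trace of the adjoint equation cannot oscillate persistently faster than a null control unless their product is large near the deadline. Applying it to explicit adjoint traces gives the lower bound. Applying it to explicit null controls gives the upper bounds. Several ingredients are classical. Moving the zeros of exponential sums is a standard technique for Descartes systems \cite{be}. The link between spectral gaps and sign changes comes from \cite{logan,en}, and our use of it is a localized form of Bohr's inequality. The explicit adjoint traces are motivated by the analyticity of reachable states on a complex square \cite{de}. The interpolation step is the Gaussian-regularized sampling formula of \cite{ss}.

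\textit{Notation:} $\Vert\cdot\Vert$ is the norm of $L^2(0,1)$, $u[t]$ is the profile $u(\cdot,t)$, and $\mathrm{i}=\sqrt{-1}$. For a real function $g$ on $(0,T)$ or $(0,\infty)$, $Z_g(s)$ is the number of sign changes of $g$ to the right of $s$. A sign change across an interval on which $g=0$ is located at the left end of that interval. The Fourier transform is $\mathcal{F}g(\eta)=\int g(\sigma)e^{-\mathrm{i}\eta\sigma}d\sigma$. Complex powers are principal values. Positive constants $C$ may change from line to line.

\section{Preliminaries}
As in \cite{rd}, consider the plant
\begin{align}
u_t(x,t)&=\varepsilon u_{xx}(x,t)+\lambda u(x,t),\quad x\in(0,1),\label{p1}\\
\theta_1u_x(0,t)&=-\theta_2u(0,t),\label{p2}\\
u_x(1,t)&=-qu(1,t)+U(t),\label{p3}
\end{align}
with $\varepsilon,\lambda,q>0$, $u[0]\in L^2(0,1)$, and the measurement
\begin{equation*}
y(t)=\theta_1u(0,t)+\theta_2u(1,t).
\end{equation*}
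The choice $(\theta_1,\theta_2)=(1,0)$ is anti-collocated, and $(\theta_1,\theta_2)=(0,1)$ is collocated. Fix a deadline $T>0$. A \textit{held input} satisfies $U(t)=U_j$ on $[t_j,t_{j+1})$, where $0=t_0<t_1<\dots<T$ and
\begin{equation*}
N(t):=\#\{j:t_j\leq t\}<\infty\quad\text{for all }t<T.
\end{equation*}
If there is a last event, its value is held until $T$.

Let $\omega_n^2$ and $\phi_n$, $n\geq1$, be the eigenvalues and orthonormal eigenfunctions of $-d^2/dx^2$ under \eqref{p2}, \eqref{p3} with $U=0$. Then $0<\omega_1<\omega_2<\cdots$ and $\omega_n=(n-1+\theta_2/2)\pi+O(1/n)$. The numbers $\phi_n(1)$ and $y_n:=\theta_1\phi_n(0)+\theta_2\phi_n(1)$ are bounded and bounded away from zero. For $U\in L^2(0,T)$, the solution belongs to $C^0([0,T];L^2(0,1))$, and its coefficients satisfy
\begin{equation}\label{modes}
\dot u_n=(\lambda-\varepsilon\omega_n^2)u_n+\varepsilon\phi_n(1)U.
\end{equation}

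Let $\D$ be the space of real series
\begin{equation*}
f(s)=\sum_{n\geq1}\alpha_n(f)e^{-\varepsilon\omega_n^2s}
\end{equation*}
that converge absolutely for every $s>0$, and let $\D_0$ consist of the finite sums. By \eqref{modes}, an input $U$ steers $v=\sum v_n\phi_n$ to zero in time $\tau$ if and only if
\begin{equation}\label{mom}
\int_0^\tau e^{\lambda s}U(\tau-s)f(s)ds=\ell_{v,\tau}(f)\quad\text{for all }f\in\D_0,
\end{equation}
where
\begin{equation*}
\ell_{v,\tau}(f):=-\sum_{n\geq1}\alpha_n(f)\frac{e^{(\lambda-\varepsilon\omega_n^2)\tau}v_n}{\varepsilon\phi_n(1)}.
\end{equation*}

\begin{prop}[\cite{fr,fr2}]\label{bio}
Let $0\leq s_1<s_2$ and $\eta>0$. There are smooth functions $\psi_n$ with compact support in $(s_1,s_2)$ such that $\int\psi_nf=\alpha_n(f)$ for all $f\in\D$, and
\begin{equation*}
\Vert\psi_n\Vert_{C^1}\leq Ce^{\varepsilon(s_1+\eta)\omega_n^2},\quad n\geq1.
\end{equation*}
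\end{prop}
The cited papers give this with $s_1=0$ and functions in $L^2$. The stated form follows by translation, convolution with a narrow nonnegative bump, and renormalization.

Proposition \ref{bio} provides a finite-time observer. Apply $U=0$ on $[0,t_1)$, take $(s_1,s_2)=(0,t_1)$ and $\eta=t_1/2$, and set
\begin{equation}\label{obs}
\hat u[t_1]=\sum_{n\geq1}\frac{e^{(\lambda-\varepsilon\omega_n^2)t_1}}{y_n}\phi_n\int_0^{t_1}\psi_n(t)e^{-\lambda t}y(t)dt.
\end{equation}
This is a bounded linear function of $y\in L^2(0,t_1)$. Since $e^{-\lambda t}y(t)=\sum y_nu_n(0)e^{-\varepsilon\omega_n^2t}$, we have $\hat u[t_1]=u[t_1]$. After $t_1$, the observer is a copy of \eqref{p1}-\eqref{p3}, so $\hat u[t]=u[t]$.

The next proposition is the classical dual description of the bang-bang control (cf. \cite{schmidt,ms}). A proof is included in Appendix-B.

\begin{prop}\label{bang}
Let $v\in L^2(0,1)\setminus\{0\}$ and $\tau>0$. The maximum
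\begin{equation}\label{dual}
M=\max\Big\{\ell_{v,\tau}(f):f\in\D,\ \int_0^\tau e^{\lambda s}|f(s)|ds\leq1\Big\}
\end{equation}
is attained at some $f^*$, and $0<M\leq C_\tau\Vert v\Vert$. Up to null sets,
\begin{equation}\label{ustar}
U^*(t;v,\tau)=M\sgn f^*(\tau-t)
\end{equation}
is the only input with $|U|\leq M$ that steers $v$ to zero in time $\tau$.
\end{prop}

\section{Event Counts under Event-Triggered and Self-Triggered Control}

\subsection{A Lower Bound for Every Triggering Mechanism}
The first result makes no assumption on how the input is generated or on what the controller knows.

\begin{thme}[Lower bound]\label{th1}
Let $u[0]\neq0$. Let $U\in L^2(0,T)$ be piecewise continuous on every $[0,t]$ with $t<T$, and suppose that the solution of \eqref{p1}-\eqref{p3} satisfies $u[T]=0$. Let $S(t)$ be the number of sign changes of $U$ on $(0,t)$. Then the following hold:
\begin{enumerate}
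\item[R1:] $\displaystyle\limsup_{t\uparrow T}\,(T-t)S(t)\geq\frac{1}{2\pi\varepsilon}$.
\item[R2:] If $|U(t)|\leq Ce^{-\beta/(4\varepsilon(T-t))}$ for some $\beta>0$, the bound in R1 improves to $\sqrt{1+\beta}/(2\pi\varepsilon)$.
\item[R3:] If $U$ is a held input, R1 and R2 hold with $N(t)$ in place of $S(t)$. In particular, the events accumulate at $T$.
\end{enumerate}
\end{thme}
\noindent The proof is given in Appendix-A.

By R3, no design with a positive minimal dwell-time brings a nonzero state exactly to rest in finite time.

\subsection{Self-Triggered Control (STC)}
The function $f^*$ is analytic on $(0,\infty)$, so \eqref{ustar} is a held input. Let $G(v,\tau)>0$ be the length of its first interval of constancy, and let $\mathcal{U}(v,\tau)$ be its value there. The proposed STC uses $t_0=0$, $U_0=0$, $t_1=T/2$, the observer \eqref{obs}, and, for $j\geq1$,
\begin{equation}\label{stc}
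\begin{split}
U_j&=\mathcal{U}(\hat u[t_j],T-t_j),\\
t_{j+1}&=t_j+G(\hat u[t_j],T-t_j).
\end{split}
\end{equation}
If $\hat u[t_1]=0$, the input remains zero. It is also zero for $t\geq T$.

\begin{thme}[Results under STC]\label{th2}
Consider \eqref{p1}-\eqref{p3} under \eqref{obs}, \eqref{stc}, with any $\varepsilon,\lambda,q,T>0$ and either sensing configuration. Then the following hold:
\begin{enumerate}
\item[R1:] For every $u[0]\in L^2(0,1)$, the input is a held input, $u[t]=0$ for $t\geq T$, and
\begin{equation}\label{stab}
\Vert u[t]\Vert+|U(t)|\leq C\Vert u[0]\Vert\quad\text{for all }t\geq0,
\end{equation}
with $C$ independent of $u[0]$.
\item[R2:] For every $u[0]\neq0$ and every $\kappa>0$,
\begin{align}
N(t)&=\frac{1}{2\pi\varepsilon(T-t)}+O\big((T-t)^{-\kappa}\big),\label{law1}\\
T-t_j&=\frac{1}{2\pi\varepsilon j}+O(j^{\kappa-2}),\label{law2}
\end{align}
as $t\uparrow T$ and $j\to\infty$. The implied constants may depend on $u[0]$ and $\kappa$.
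\item[R3:] The laws \eqref{law1}, \eqref{law2} also hold for the switching times of $U^*(\cdot;v,T)$, for every $v\neq0$. They hold as well for any input that steers $v\neq0$ to zero in the least possible time $T$ under a constraint $|U|\leq\bar M$.
\end{enumerate}
\end{thme}
\noindent The proof is given in Appendix-B.

\subsection{Events on a Periodic Grid}
A PETC can update only at points of its checking grid. By Theorem \ref{th1}, a grid that is periodic in $t$ cannot achieve $u[T]=0$. The law \eqref{law2} suggests a grid that is periodic in $1/(T-t)$:
\begin{equation}\label{grid}
\frac{1}{T-t_j}=\frac1T+jh,\qquad j\geq0.
\end{equation}

\begin{thme}[Critical period]\label{th3}
Consider \eqref{p1}-\eqref{p3} with inputs held on the grid \eqref{grid}, where $h>0$. In either sensing configuration, the following hold:
\begin{enumerate}
\item[R1:] If $h<2\pi\varepsilon$, there are gains $k_j\in L^2(0,1)$ with $\sup_j\Vert k_j\Vert<\infty$ such that the observer \eqref{obs} and the inputs
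\begin{equation}\label{lin}
U_0=0,\quad U_j=\int_0^1k_j(x)\hat u(x,t_1)dx,\quad j\geq1,
\end{equation}
with $U=0$ after $T$, give $u[T]=0$ and \eqref{stab} for every $u[0]\in L^2(0,1)$.
\item[R2:] If $h>2\pi\varepsilon$, no square-integrable input held on this grid steers any $u[0]\neq0$ to zero at time $T$.
\end{enumerate}
\end{thme}
\noindent The proof is given in Appendix-C.

\begin{rmk}\rm
The two controllers serve to show that Theorem \ref{th1} is sharp. The STC solves the infinite-dimensional convex problem \eqref{dual}, and the gains in \eqref{lin} are obtained by duality. Both use the measurement only on $[0,t_1]$, and no robustness to disturbances or model errors is claimed. The case $h=2\pi\varepsilon$ is not decided here.
\end{rmk}

\section{Illustrative Example}
A closed-form solution explains the constant. For $a>1$ and $s=T-t$, let
\begin{equation*}
u(x,t)=\frac{e^{\lambda t}}{\sqrt s}\exp\Big(\frac{x^2-a^2}{4\varepsilon s}\Big)\cos\Big(\frac{ax}{2\varepsilon s}\Big),
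\end{equation*}
with the sine in place of the cosine if $\theta_2=1$. This is the Appell transform of a Fourier mode \cite{widder}. It solves \eqref{p1}, \eqref{p2} and tends to zero as $t\uparrow T$. The input defined by \eqref{p3} has $S(t)=a/(2\pi\varepsilon s)+O(1)$. Up to a power of $s$, its envelope is $e^{-(a^2-1)/(4\varepsilon s)}$. Letting $a$ decrease to $\sqrt{1+\beta}$ shows that R2 of Theorem \ref{th1} is sharp for sign changes. For $a<1$, the oscillation is slower than R1 allows, and the input blows up.

The simulations of \cite{rd} use $\varepsilon=0.001$. The critical count is then about $159/(T-t)$, with time in seconds. On a grid \eqref{grid} with $h$ just below $2\pi\varepsilon$, the holding time is about $0.59$\,s when $10$\,s remain, and about $6.2$\,ms when $1$\,s remains. These values come from the formulas above, not from simulation.

\section{Conclusions}
For a class of reaction-diffusion PDEs, we have identified $1/(2\pi\varepsilon(T-t))$ as the sharp asymptotic number of updates needed to reach the equilibrium at time $T$. No triggering mechanism with square-integrable input has a smaller limit superior. An observer-based STC attains the constant for the nominal plant, and fixed grids approach it. The same law describes the switching times of the norm-optimal and time-optimal controls. Whether the constant can be attained with measurements sampled only at the events remains open.

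\section*{Appendix}
Replacing $t$ by $\varepsilon t$ and $\lambda$ by $\lambda/\varepsilon$, we assume $\varepsilon=1$. We write $s$ for the time to go and $\sigma=1/s$.

We use two elementary facts. First, a nonzero combination of $K$ distinct real exponentials has at most $K-1$ real zeros, counted with multiplicity. Hence any $K-1$ distinct zeros can be prescribed, and they are then simple and are the only zeros. Second, suppose that a sequence of series satisfies
\begin{equation}\label{comp}
|\alpha_n(f_i)|\leq C_\eta e^{\eta\omega_n^2},\quad n\geq1,
\end{equation}
for each $\eta>0$ and all large $i$. Then a subsequence converges to an element of $\D$, coefficientwise and locally uniformly on $(0,\infty)$ with all derivatives.

The characteristic function of the eigenvalue problem is
\begin{equation}\label{Delta}
\Delta(k)=b(k)e^k+b(-k)e^{-k},\qquad b(k)=\frac{k+q}{2k^{\theta_2}}.
\end{equation}
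It equals $k\sinh k+q\cosh k$ if $\theta_1=1$, and $\cosh k+qk^{-1}\sinh k$ if $\theta_2=1$. Hadamard's theorem gives $\Delta(k)=\Delta(0)\prod_n(1+k^2/\omega_n^2)$. Since $|b(-k)|\leq|b(k)|$ for $\re k>0$,
\begin{equation}\label{blaschke}
\prod_{n\geq1}\Big|\frac{\omega_n^2-k^2}{\omega_n^2+k^2}\Big|=\Big|\frac{\Delta(\mathrm{i}k)}{\Delta(k)}\Big|\leq Ce^{|\im k|-\re k}
\end{equation}
for $\re k\geq1$.

\medskip
\noindent\textbf{A. Proof of Theorem \ref{th1}}

We first present Lemmas \ref{move}-\ref{saddle}.

\begin{lem}\label{move}
Let $s_0>r_1>\dots>r_p$ and $\tau_1>\dots>\tau_p>s_*>0$, with $s_0>s_*$ and $\tau_j\leq r_j$. Let $w>0$ be integrable on $(0,s_*)$. Let $E$ be the span of $K$ distinct real exponentials, and let $g\in E$ satisfy $g(r_j)=0$ for all $j$ and $g(s_0)=1$. Then there is $\tilde g\in E$ with $\tilde g(s_0)=1$ whose only zeros in $(s_*,\infty)$ are simple zeros at $\tau_1,\dots,\tau_p$, and
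\begin{equation*}
\int_0^{s_*}w|\tilde g|\leq\int_0^{s_*}w|g|.
\end{equation*}
\end{lem}
\noindent\textbf{Proof of Lemma \ref{move}.} We may assume that $g$ minimizes $\int_0^{s_*}w|g|$ under the stated constraints. Then
\begin{equation*}
\int_0^{s_*}w\,g_1\sgn g=0
\end{equation*}
for every $g_1\in E$ that vanishes at $s_0,r_1,\dots,r_p$. Suppose that $g$ has $m<K-p-1$ sign changes in $(0,s_*)$. Using $m+p+2$ of the exponentials, choose $g_1$ whose zeros are exactly these $m$ points and $s_0,r_1,\dots,r_p$. The integral above is then nonzero, a contradiction. Thus $g$ has $K-1$ zeros, namely the $r_j$ and $K-p-1$ points of $(0,s_*)$.

Now replace the zero $r_j$ by $\tau_j$, successively for $j=p,\dots,1$, keeping the other zeros and the value at $s_0$. Consider a step with $\tau_j<r_j$. Let $g_{\rm old}$ and $g_{\rm new}$ be the two functions, and let $P$ be the monic polynomial with their $K-2$ common zeros. The quotients $g_{\rm old}/P$ and $g_{\rm new}/P$ are positive at $s_0$, and they change sign only at $r_j$ and $\tau_j$, respectively. The difference $g_{\rm old}-g_{\rm new}$ vanishes at the common zeros and at $s_0$, so it has no further zero. Its quotient by $P$ is negative at $r_j$, and hence on all of $(-\infty,s_0)$. For $s<\tau_j$, this gives
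\begin{equation*}
g_{\rm old}/P<g_{\rm new}/P<0.
\end{equation*}
Therefore $|g_{\rm new}|\leq|g_{\rm old}|$ on $(0,s_*)$. The last function obtained is $\tilde g$.\fin

Let $L>0$, and let $I$ be an open interval whose closure lies in $(0,T)$. We call $W\in L^1(0,T)$ \textit{$(T,L,I)$-admissible} if $|W|\geq1/L$ on $I$ and
\begin{equation}\label{adm}
\Big|\int_0^TW(s)e^{-\omega_n^2s}ds\Big|\leq Le^{-\omega_n^2T},\quad n\geq1.
\end{equation}

\begin{lem}[Comparison principle]\label{cmp}
Let $f\in\D$, let $W_i$ be a sequence of $(T,L,I)$-admissible functions, and let $s_i\downarrow0$. The following conditions cannot both hold.
\begin{enumerate}
\item[(a)] For each $m\geq0$, $|f^{(m)}|$ has a nonincreasing majorant $\rho_m$ on $(0,T]$ such that $\int_0^{s_i}|W_i|\rho_m\to0$.
\item[(b)] For each $J$ there is $s'\in(0,T)$ such that, for all large $i$, $Z_f(s)\geq Z_{W_i}(s)+J$ on $[s_i,s']$.
\end{enumerate}
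\end{lem}
\noindent\textbf{Proof of Lemma \ref{cmp}.} \textit{Step 1: an inequality for finite sums.} Let $W$ be admissible and let $T'=\sup I<T$. By Proposition \ref{bio},
\begin{equation*}
|\alpha_n(g)|\leq Ce^{T'\omega_n^2}\int_I|Wg|,\qquad g\in\D_0.
\end{equation*}
With \eqref{adm}, this yields $J$ and $C$, depending only on $T,L,I$, such that
\begin{equation}\label{two}
\Big|\int_0^TWg\Big|\leq\frac12\int_I|Wg|,\quad |g(s_0)|\leq C\int_I|Wg|
\end{equation}
whenever $s_0\geq T$ and $\alpha_1(g)=\dots=\alpha_J(g)=0$.

Let $0<s_*<\inf I$, and let $\tau_1>\dots>\tau_p$ be the sign changes of $W$ in $(s_*,T)$. If $g$ changes sign there exactly at these points, then $Wg$ has one sign on $(s_*,T)$. The first inequality in \eqref{two} gives $\int_I|Wg|\leq2\int_0^{s_*}|Wg|$, and so
\begin{equation}\label{key}
|g(s_0)|\leq C\int_0^{s_*}|Wg|.
\end{equation}
Apply Lemma \ref{move} with $w=|W|+\eta$ and let $\eta\downarrow0$. This shows that \eqref{key} holds for every $g\in\D_0$ that lacks the first $J$ modes and has zeros $r_1>\dots>r_p$ with $r_j\in[\tau_j,s_0)$.

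\textit{Step 2: preparing $f$.} Assume (a) and (b). Then $f$ has infinitely many sign changes. The operator $d/ds+\omega_n^2$ removes the $n$th mode, and by Rolle's theorem it lowers the count $Z(s)$ by at most one. Hence
\begin{equation*}
f_1=\prod_{n\leq J}\Big(\frac{d}{ds}+\omega_n^2\Big)f
\end{equation*}
lacks the first $J$ modes and satisfies $Z_{f_1}\geq Z_f-J$. Its coefficients change sign infinitely often. Otherwise, removing finitely many further modes would leave a series with coefficients of one sign and infinitely many sign changes.

Elements of $\D$ vanish at infinity, so differentiation does not lower $Z(s)$. Fix $n$ and put $x_l=\omega_l^2/\omega_n^2$. By dominated convergence,
\begin{equation*}
\Big(\frac{-e}{\omega_n^2}\Big)^mf_1^{(m)}\Big(\frac{m}{\omega_n^2}\Big)=\sum_l\alpha_l(f_1)\big(x_le^{1-x_l}\big)^m\to\alpha_n(f_1)
\end{equation*}
as $m\to\infty$. Thus the number of sign changes of $f_1^{(m)}$ in $(T,\infty)$ tends to infinity with $m$.

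Take $s'$ from (b) with $J+1$ in place of $J$. Choose $g=f_1^{(m)}$ with $Z_g(T)\geq Z_f(s')$. Considering $s\leq s'$ and $s\geq s'$ separately, we obtain for all large $i$
\begin{equation}\label{dom}
Z_g(s)\geq Z_{W_i}(s)+1,\qquad s_i\leq s<T.
\end{equation}

\textit{Step 3: conclusion.} Fix $s_0>T$ to the right of all zeros of $g$. Let $r_1>r_2>\cdots$ be the sign changes of $g$, and let $\tau_1>\dots>\tau_p$ be those of $W_i$ in $(s_i,T)$. By \eqref{dom}, $r_j>r_{j+1}\geq\tau_j$.

For small $\eta>0$, the partial sums of $g(\cdot+\eta)$ converge uniformly on $[0,\infty)$. They eventually have $p$ zeros as required in Step 1. Apply \eqref{key} to them with $s_*=s_i$, pass to the limit, and let $\eta\downarrow0$. This gives
\begin{equation*}
|g(s_0)|\leq C\int_0^{s_i}|W_i|\rho,
\end{equation*}
where $\rho$ is a fixed finite combination of the $\rho_m$. By (a), $g(s_0)=0$, a contradiction.\fin

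\begin{lem}\label{saddle}
Let $\re c>0$. Let $A$ be analytic and zero-free on $\re k\geq1$, with $|A'/A|\leq K(\re k)^{-2/3}$. Define
\begin{equation*}
\mathcal{I}(s)=\frac{1}{\pi\mathrm{i}}\int_{\re k=1}e^{sk^2-ck}A(k)k\,dk,\qquad k_s=\frac{c}{2s}.
\end{equation*}
Then, as $s\downarrow0$,
\begin{equation*}
\mathcal{I}^{(m)}(s)=\frac{k_s^{2m+1}A(k_s)}{\sqrt{\pi s}}\,e^{-c^2/(4s)}\big(1+O(s^{1/6})\big),
\end{equation*}
with an implied constant that depends only on $c,K,m$.
\end{lem}
\noindent\textbf{Proof of Lemma \ref{saddle}.} Differentiate under the integral, and shift the line to $k=k_s+\mathrm{i}v/\sqrt s$, $v\in\mathbb{R}$. On this line, $sk^2-ck=-c^2/(4s)-v^2$. The logarithm of $k^{2m+1}A(k)$ differs from its value at $k_s$ by at most $Cs^{2/3}|v|/\sqrt s=Cs^{1/6}|v|$. Integration against $e^{-v^2}$ proves the claim.\fin

We now prove Theorem \ref{th1}. For $a>0$, define
\begin{equation*}
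f_a(s)=\frac{1}{\pi\mathrm{i}}\int_{\re k=1}e^{sk^2}\frac{\cos(ak)}{\Delta(k)}k\,dk.
\end{equation*}
The integrand is odd, so this is half of the integral around the strip $|\re k|<1$. Close the contour by horizontal segments midway between the poles $\pm\mathrm{i}\omega_n$. By \eqref{Delta}, $|\Delta|$ on these segments and $|\Delta'(\mathrm{i}\omega_n)|$ are bounded below. The residue theorem gives $f_a\in\D$, with $\alpha_n(f_a)=O(\omega_ne^{a\omega_n})$.

Moreover, $f_a=\re\mathcal{I}$ with $c=1+\mathrm{i}a$ and $A=e^k/\Delta(k)$. By Lemma \ref{saddle}, a continuous argument of $\mathcal{I}(s)$ equals $-a/(2s)+O(1)$ for small $s$. Therefore, on $(0,T]$,
\begin{equation}\label{fa}
\begin{split}
Z_{f_a}(s)&\geq\frac{a}{2\pi s}-C,\\
|f_a^{(m)}(s)|&\leq C_ms^{-2m-2}e^{(a^2-1)/(4s)}.
\end{split}
\end{equation}

Let $W(s)=e^{\lambda s}U(T-s)$. Since $u[0]\neq0$, \eqref{mom} shows that $W$ is not almost everywhere zero. By piecewise continuity and \eqref{mom}, $W$ is admissible for some $L,I$. Put $\beta=0$ in the case of R1. If R1 or R2 fails, we can choose $a$ with
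\begin{equation*}
2\pi\limsup_{s\downarrow0}sZ_W(s)<a<\sqrt{1+\beta}.
\end{equation*}
Take $f=f_a$, $W_i=W$, any $s_i\downarrow0$, and $\rho_m=C_me^{\beta/(4s)}$. By \eqref{fa}, both conditions of Lemma \ref{cmp} hold, a contradiction. Finally, a held input satisfies $S(t)\leq N(t)$, which gives R3.\fin

\medskip
\noindent\textbf{B. Proof of Theorem \ref{th2}}

We first prove Proposition \ref{bang} and present Lemmas \ref{bern}-\ref{gap}.

\noindent\textbf{Proof of Proposition \ref{bang}.} Let $X=\D\cap L^1(0,\infty)$, with the norm $\int_0^\tau e^{\lambda s}|f|ds$. Shifting $f$ to $f(\cdot+\eta)$ and truncating shows that $\D_0$ is dense in $X$, also for the norm of $L^1(0,\infty)$. By Proposition \ref{bio}, the unit ball of $X$ satisfies \eqref{comp}. Hence $\ell_{v,\tau}$ has norm $M\leq C_\tau\Vert v\Vert$, and $M>0$ because $v\neq0$. A maximizing sequence has a subsequential limit $f^*$, which is a maximizer by Fatou's lemma and dominated convergence.

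The Hahn-Banach theorem gives an input with $|U|\leq M$ that satisfies \eqref{mom}. For any such input, \eqref{mom} extends to $f^*$ by density. Thus
\begin{equation*}
M=\int_0^\tau e^{\lambda s}U(\tau-s)f^*(s)ds\leq M,
\end{equation*}
which forces \eqref{ustar}.\fin

\begin{lem}\label{bern}
There is $R_0$ such that, for $f\in\D_0$, $m\geq0$, $R\geq R_0$, and complex $\zeta$ with $|\zeta-R|\leq\sqrt R$,
\begin{equation*}
|f^{(m)}(1/\zeta)|\leq C_mR^{2m+2}e^{|\im\zeta|/2}\Vert f\Vert_{L^1(0,\infty)}.
\end{equation*}
\end{lem}
\noindent\textbf{Proof of Lemma \ref{bern}.} Let $\Vert f\Vert_{L^1(0,\infty)}=1$. The Laplace transform $F(p)=\sum\alpha_n(f)/(p+\omega_n^2)$ satisfies $|F|\leq1$ for $\re p\geq0$. Cancel its poles by a finite Blaschke product and apply the maximum principle in the left half-plane. This gives
\begin{equation}\label{left}
|F(p)|\leq\prod_{n\geq1}\Big|\frac{\omega_n^2-p}{\omega_n^2+p}\Big|,\qquad\re p\leq0,
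\end{equation}
because every factor is at least one there.

Let $z=1/\zeta$, so that $Rz=1+O(R^{-1/2})$. By the residue theorem,
\begin{equation*}
f^{(m)}(z)=\frac{1}{2\pi\mathrm{i}}\int_\Gamma p^me^{pz}F(p)dp.
\end{equation*}
Here $\Gamma$ consists of the segment $[-\mathrm{i}R^2/2,\mathrm{i}R^2/2]$ and the two arcs $p=k^2$, $k=(1\pm\mathrm{i})R/2\pm\mathrm{i}v$, $v\geq0$. On the segment,
\begin{equation*}
|e^{pz}F(p)|\leq e^{R^2|\im z|/2}\leq Ce^{|\im\zeta|/2}.
\end{equation*}
On the arcs, \eqref{left} and \eqref{blaschke} give $|F(p)|\leq Ce^v$, while
\begin{equation*}
\re(pz)\leq\frac{R^2|\im z|}{2}-v+\frac{Cv}{\sqrt R}-\frac{v^2}{2R}.
\end{equation*}
Integrating these bounds proves the lemma.\fin

The next lemma constructs null controls that oscillate slightly slower than the critical rate at first, and slightly faster later.

\begin{lem}\label{ref}
Let $0<\kappa\leq1/6$. There are positive constants $T_0,L,\nu_0,C,c_1,\dots,c_4$, an interval $I$, and $(T_0,L,I)$-admissible functions $W_\nu$, $0<\nu\leq\nu_0$, such that, for $\sigma>1/T_0$,
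\begin{align}
Z_{W_\nu}(1/\sigma)&\leq\frac{\sigma}{2\pi}-c_1\sigma^\kappa+c_2\nu\sigma^{2\kappa}+C,\label{refz}\\
|W_\nu(1/\sigma)|&\leq C\sigma^3\exp(c_3\sigma^\kappa-c_4\nu\sigma^{2\kappa}).\label{refe}
\end{align}
\end{lem}
\noindent\textbf{Proof of Lemma \ref{ref}.} For $0\leq\nu\leq1$ and $\re k>0$, set
\begin{align*}
V_\nu(k)&=\Delta(\mathrm{i}k)\exp(-k+k^\kappa-\nu k^{2\kappa}),\\
W_\nu(s)&=\frac{1}{\pi\mathrm{i}}\int_{\re k=d}e^{sk^2}V_\nu(k)k\,dk,\qquad s>0.
\end{align*}
The integral does not depend on $d>0$. By \eqref{Delta}, $W_\nu=2\re\mathcal{I}$ with $c=1+\mathrm{i}$ and $A=b(-\mathrm{i}k)\exp(k^\kappa-\nu k^{2\kappa})$. Lemma \ref{saddle} applies uniformly in $\nu$, with $k_s=\sigma e^{\mathrm{i}\pi/4}/\sqrt2$ and $c^2/(4s)=\mathrm{i}\sigma/2$. It gives \eqref{refe} and
\begin{align*}
\arg\mathcal{I}(s)&=-\sigma/2+\im(k_s^\kappa-\nu k_s^{2\kappa})+O(1),\\
\mathcal{I}'(s)/\mathcal{I}(s)&=(\mathrm{i}\sigma^2/2)\big(1+O(s^{1/6})\big).
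\end{align*}
The argument is therefore strictly monotone on an interval $(0,T_0]$ that does not depend on $\nu$. Counting its passages through $\pi/2+\pi\mathbb{Z}$ gives \eqref{refz}.

Let $\nu>0$. The function $V_\nu(\sqrt p)$ is analytic for $\re p>0$ and continuous for $\re p\geq0$, where it decays faster than any power of $|p|$. It is thus the Laplace transform of a bounded continuous function, given by the inversion integral along the rays $\arg k=\pm\pi/4$. In the region $|\im k|\geq\re k>0$, $|k|\geq1+1/s$, we have $|e^{sk^2-k}\Delta(\mathrm{i}k)|\leq C|k|$. Hence the rays can be moved to the line $\re k=d$, and that function is $W_\nu$. Since $V_\nu(\omega_n)=0$,
\begin{equation*}
\int_0^{T_0}W_\nu e^{-\omega_n^2s}ds=-\int_{T_0}^\infty W_\nu e^{-\omega_n^2s}ds.
\end{equation*}
The choice $d=\omega_1/2$ gives $|W_\nu(s)|\leq Ce^{\omega_1^2s/4}$ for $s\geq T_0$, uniformly in $\nu$. This proves \eqref{adm} with horizon $T_0$.

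Finally, $W_\nu\to W_0$ locally uniformly as $\nu\downarrow0$, and $W_0\not\equiv0$ on $(0,T_0)$ by Lemma \ref{saddle}. Thus $I$ and $L$ can be chosen independently of $\nu\leq\nu_0$.\fin

\begin{lem}\label{gap}
Let $f^*$ be as in Proposition \ref{bang}, and let $\mathcal{N}(\sigma)=Z_{f^*}(1/\sigma)$. For each $\kappa\in(0,1)$ there is $C$ such that
\begin{equation}\label{window}
\mathcal{N}(\sigma')-\mathcal{N}(\sigma)\geq\frac{\sigma'-\sigma}{2\pi}-C(\sigma')^{\kappa},\quad\frac1\tau\leq\sigma\leq\sigma'.
\end{equation}
\end{lem}
\noindent\textbf{Proof of Lemma \ref{gap}.} \textit{Step 1: an approximate spectral gap.} Let $W=e^{\lambda s}\sgn f^*$ on $(0,\tau)$. By \eqref{mom}, its moments $w_n=\int_0^\tau We^{-\omega_n^2s}ds$ are $O(e^{-\omega_n^2\tau})$. Take $\psi_n$ from Proposition \ref{bio} on $(\tau/2,\tau)$, with $\eta=\tau/4$. Then $\tilde W=W-\sum w_n\psi_n$ is bounded and equals $W$ on $(0,\tau/2)$. Its Laplace transform $V$ is bounded for $\re p\geq0$ and vanishes at every $\omega_n^2$. Dividing by the Blaschke product and using \eqref{blaschke}, we obtain
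\begin{equation*}
|V(k^2)|\leq Ce^{-k},\qquad k\geq0.
\end{equation*}

Define $Q\in L^1(\mathbb{R})$ by $Q(\sigma)=\sigma^{-3/2}\tilde W(1/\sigma)$ for $\sigma>1/\tau$, and by $Q=0$ elsewhere. For $\xi>0$, Fubini's theorem and the Gaussian integral give
\begin{equation}\label{gauss}
\int Q(\sigma)e^{-\xi\sigma}d\sigma=\frac{2}{\sqrt\pi}\int_0^\infty V(k^2)\cos(2k\sqrt\xi)\,dk.
\end{equation}
Since $2(\im\sqrt\xi)^2=|\xi|-\re\xi$, the right side is analytic on the convex set $|\xi|-\re\xi<1/2$. It is bounded there by $C/(1/2-|\xi|+\re\xi)$. By analytic continuation and continuity, \eqref{gauss} holds at $\xi=\mathrm{i}\eta$ for $|\eta|<1/2$. Cauchy's estimates then yield
\begin{equation}\label{smooth}
|(\mathcal{F}Q)^{(m)}(\eta)|\leq C_m\delta^{-m-1},\qquad|\eta|\leq\tfrac12-\delta.
\end{equation}

\textit{Step 2: intervals of constancy.} Let $R$ be large, and put $\delta=R^{\kappa-1}$ and $\Omega=1/2-3\delta$. Suppose that $f^*(1/\sigma)$ does not change sign on $B=(R,R+l)$, where $l\leq7$.

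There is a real entire function of exponential type $\Omega$ at $L^1(\mathbb{R})$-distance $\pi/\Omega$ from $\sgn$ \cite{vaaler}. Half the difference of two of its translates is a function $g\in L^1(\mathbb{R})$ with
\begin{equation*}
\operatorname{supp}\mathcal{F}g\subset[-\Omega,\Omega],\qquad\Vert\mathbf{1}_B-g\Vert_{L^1}\leq\pi/\Omega.
\end{equation*}
The $L^1$ norms of $g$ and $\mathcal{F}g$ are bounded independently of $R$.

Fix a smooth function $0\leq\varphi\leq1$, supported in $(1/2,3)$ and equal to one on $[1,2]$. Put $\Psi(\sigma)=\varphi(\sigma/R)\sigma^{3/2}e^{-\lambda/\sigma}$. Then $Q\Psi=\varphi(\sigma/R)\sgn f^*(1/\sigma)$, so
\begin{equation}\label{bohr}
l=\Big|\int_BQ\Psi\Big|\leq\frac{\pi}{\Omega}+\Big|\int Q\Psi g\Big|.
\end{equation}

Let $\chi$ be a smooth cutoff, equal to one for $|\eta|\leq1/2-2\delta$ and to zero for $|\eta|\geq1/2-\delta$, with $|\chi^{(m)}|\leq C_m\delta^{-m}$. Write $Q=Q_0+Q_1$ with $\mathcal{F}Q_0=\chi\mathcal{F}Q$. By \eqref{smooth}, $|Q_0(\sigma)|\leq C_m\delta^{-m-1}|\sigma|^{-m}$, and so
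\begin{equation*}
\Big|\int Q_0\Psi g\Big|\leq C_mR^{5/2}(R\delta)^{-m}.
\end{equation*}
The function $\mathcal{F}Q_1$ is bounded, and its support is at distance at least $\delta$ from $[-\Omega,\Omega]$. Parseval's identity gives
\begin{equation*}
\Big|\int Q_1\Psi g\Big|\leq C\int_{|\eta|\geq\delta}|\mathcal{F}\Psi|\leq C_mR^{3/2}(R\delta)^{-m}.
\end{equation*}
Since $R\delta=R^\kappa$, a large $m$ in \eqref{bohr} gives $l\leq2\pi+CR^{\kappa-1}$.

For large $R$ this is less than $7$, so the bound holds for every interval of constancy that starts at $R$. Consequently, for a suitable $C'$, the integral of $1/(2\pi)-C'\sigma^{\kappa-1}$ between two consecutive large sign changes is at most one. Summing over these intervals proves \eqref{window}.\fin

We now prove Theorem \ref{th2}. The main point is that
\begin{equation}\label{count}
\mathcal{N}(\sigma)=\frac{\sigma}{2\pi}+O(\sigma^{2\kappa})\quad\text{for every }\kappa\in(0,1/6].
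\end{equation}
Lemma \ref{gap}, with exponent $\kappa/2$, gives the lower bound $\mathcal{N}(\sigma)\geq\sigma/(2\pi)-C\sigma^{\kappa/2}$. For the upper bound, suppose that
\begin{equation*}
\mathcal{N}(R_i)\geq\frac{R_i}{2\pi}+R_i^{2\kappa}
\end{equation*}
along a sequence $R_i\uparrow\infty$. In Lemma \ref{ref}, take $W_i=W_{\nu_i}$ with $\nu_i=c_1R_i^{-\kappa}/(2c_2)$. Fix $K>1$ with $c_1c_4K^\kappa\geq4c_2c_3$, and let $s_i=1/(KR_i)$.

For $1/T_0<\sigma\leq R_i$, \eqref{refz} and the lower bound give
\begin{equation*}
\mathcal{N}(\sigma)-Z_{W_i}(1/\sigma)\geq\tfrac12c_1\sigma^\kappa-C\sigma^{\kappa/2}.
\end{equation*}
For $R_i\leq\sigma\leq KR_i$, \eqref{refz} and \eqref{window} give
\begin{equation*}
\mathcal{N}(\sigma)-Z_{W_i}(1/\sigma)\geq R_i^{2\kappa}-CR_i^\kappa.
\end{equation*}
The constants do not depend on $i$. Hence condition (b) of Lemma \ref{cmp} holds for $f^*$, with horizon $T_0$.

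For $\sigma\geq KR_i$, \eqref{refe} gives $|W_i(1/\sigma)|\leq C\sigma^3e^{-c_3\sigma^\kappa}$. Lemma \ref{bern} and the density of $\D_0$ in $X$ give $|(f^*)^{(m)}(s)|\leq C_ms^{-2m-2}$. Hence condition (a) holds as well. This contradiction proves \eqref{count}.

The function $f^*$ has only finitely many zeros in $[\tau,\infty)$. Thus \eqref{count} gives \eqref{law1} for the switchings of \eqref{ustar}. Evaluating it at the $j$th switching gives $1/(T-t_j)=2\pi j+O(j^{2\kappa})$. Since $\kappa$ is arbitrarily small, \eqref{law2} follows.

Now consider the STC with $u[0]\neq0$. Then $v=\hat u[t_1]=u[t_1]$ is nonzero. Let $U^*$ be its optimal input for the horizon $T/2$, with amplitude $M$. At any switching time, the remaining part of $U^*$ is the only input bounded by $M$ that steers the current state to zero at the deadline. Indeed, a second one could be concatenated with the past of $U^*$, contradicting the uniqueness in Proposition \ref{bang}. The remaining part is therefore the optimal input for the current state. By induction, \eqref{stc} reproduces $U^*$. This proves R2, and R1 follows from $M\leq C\Vert u[0]\Vert$ and \eqref{modes}.

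It remains to treat a time-optimal input in R3. Let $T_i=T-d_i$ with $d_i\downarrow0$, and let $f_i^*$ be maximizers of \eqref{dual} for the horizons $T_i$. Minimality of $T$ gives $\ell_{v,T_i}(f_i^*)>\bar M$. The series $f_i(s)=e^{-\lambda d_i}f_i^*(s-d_i)$, defined for $s>d_i$, satisfy
\begin{equation*}
\int_{d_i}^Te^{\lambda s}|f_i|ds\leq1,\qquad\ell_{v,T}(f_i)=\ell_{v,T_i}(f_i^*).
\end{equation*}
They obey \eqref{comp} by Proposition \ref{bio}. A subsequential limit shows that $M\geq\bar M$ in \eqref{dual} for $\tau=T$. By Proposition \ref{bang}, the time-optimal input equals $U^*(\cdot;v,T)$.\fin

\medskip
\noindent\textbf{C. Proof of Theorem \ref{th3}}

On the grid \eqref{grid}, $(T-t)N(t)\to1/h$, so R2 follows from Theorem \ref{th1}. For R1, let $h<2\pi$, $\tau_j=T-t_j$, and $\tau=\tau_1$. For $f\in\D_0$, define
\begin{align*}
H(s)&=\int_\tau^se^{\lambda r}f(r)dr,\qquad|f|_*=\sup_{0<s\leq\tau}s|H(s)|,\\
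\Sigma(f)&=\sum_{j\geq1}\Big|\int_{\tau_{j+1}}^{\tau_j}e^{\lambda s}f(s)ds\Big|.
\end{align*}
Note that $|H(\tau_j)|\leq\Sigma(f)$ for $j\geq1$. In Proposition \ref{bio}, take $0<s_1<s_2<\tau$ with $s_1$ small, and integrate by parts. This gives $\alpha_n(f)=-\int(e^{-\lambda s}\psi_n)'H$, and hence
\begin{equation}\label{coef}
|\alpha_n(f)|\leq C_\eta e^{\eta\omega_n^2}|f|_*\quad\text{for every }\eta>0.
\end{equation}

\begin{lem}\label{samp}
There is $C$ such that $|f|_*\leq C\,\Sigma(f)$ for all $f\in\D_0$.
\end{lem}
\noindent\textbf{Proof of Lemma \ref{samp}.} \textit{Step 1: a complex bound.} Let $F_1(s)=\int_s^\infty f$ and $F_2(s)=\int_s^\infty F_1$, which belong to $\D_0$. By \eqref{coef}, both are bounded by $Ce^{-\omega_1^2s}|f|_*$ for $s\geq\tau$. Integrating $f=e^{-\lambda s}H'$ by parts gives $|F_1(s)|\leq C|f|_*/s$ on $(0,\tau]$. Hence $\Vert F_2\Vert_{L^1(0,\infty)}\leq C|f|_*$.

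Apply Lemma \ref{bern} to $F_2$, noting that $f=F_2''$. For small $s$,
\begin{equation}\label{der}
|f^{(m)}(s)|\leq C_ms^{-2m-6}|f|_*.
\end{equation}
Let $Y(\zeta)=H(1/\zeta)$, so that $Y'(\zeta)=-\zeta^{-2}e^{\lambda/\zeta}f(1/\zeta)$. The same lemma, followed by integration from $R$ to $\zeta$, gives for large $R$
\begin{equation}\label{Yb}
|Y(\zeta)|\leq CR^5e^{|\im\zeta|/2}|f|_*,\qquad|\zeta-R|\leq\sqrt R.
\end{equation}

\textit{Step 2: interpolation.} Put $\gamma=\pi/h-1/2>0$ and $\Lambda=R^{1/4}$. Suppose that $R$ is not one of the grid points $1/\tau_j$. Integrate
\begin{equation*}
\frac{Y(\zeta)\,e^{-(\zeta-R)^2/\Lambda}}{(\zeta-R)\sin\big(\pi(\zeta-1/T)/h\big)}
\end{equation*}
around a rectangle with horizontal sides $\im\zeta=\pm\gamma\Lambda/2$. Place the vertical sides midway between grid points, on either side of $R$, at distances between $\sqrt R/3$ and $\sqrt R/2$.

For large $R$, \eqref{Yb} holds on this contour, and the sine has modulus at least $e^{\pi|\im\zeta|/h}/4$. The integrand is therefore at most $CR^5e^{-\gamma^2\Lambda/4}|f|_*$ on the horizontal sides, and at most $CR^5e^{-R/(9\Lambda)}|f|_*$ on the vertical sides.

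The residue theorem expresses $Y(R)$ through this integral and $O(\sqrt R)$ values $Y(1/\tau_j)$, each with a coefficient of modulus at most one. Thus
\begin{equation*}
|Y(R)|\leq C\sqrt R\,\Sigma(f)+CR^6e^{-\gamma^2R^{1/4}/4}|f|_*.
\end{equation*}
This also holds at grid points. Hence there is $\bar s\in(0,\tau)$, independent of $f$, such that
\begin{equation}\label{tail}
s|H(s)|\leq\Sigma(f)+\tfrac12|f|_*,\qquad0<s\leq\bar s.
\end{equation}

\textit{Step 3: compactness.} If the lemma fails, there are $f_i\in\D_0$ with $|f_i|_*=1$ and $\Sigma(f_i)\to0$. By \eqref{coef}, a subsequence converges to some $f\in\D$. By \eqref{tail}, the supremum defining $|f_i|_*$ is attained in $[\bar s,\tau]$ for large $i$, so $f\neq0$.

The integral of $e^{\lambda s}f$ over every $(\tau_{j+1},\tau_j)$, $j\geq1$, is zero. Since $f$ is analytic, it changes sign in each of these intervals, and
\begin{equation*}
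Z_f(1/\sigma)\geq\sigma/h-C.
\end{equation*}
By \eqref{der}, its derivatives grow at most polynomially in $1/s$. Because $1/h>1/(2\pi)$, the function $f$ and the constant sequence $W_i=W_{\nu_0}$ from Lemma \ref{ref} satisfy both conditions of Lemma \ref{cmp}. This is a contradiction.\fin

We now finish the proof of Theorem \ref{th3}. By \eqref{coef} and Lemma \ref{samp}, $|\alpha_n(f)|\leq Ce^{\tau\omega_n^2/2}\Sigma(f)$ on $\D_0$. The Hahn-Banach theorem in $\ell^1$ provides numbers $g_{nj}$ with $|g_{nj}|\leq Ce^{\tau\omega_n^2/2}$ and
\begin{equation*}
\alpha_n(f)=\sum_{j\geq1}g_{nj}\int_{\tau_{j+1}}^{\tau_j}e^{\lambda s}f(s)ds,\qquad f\in\D_0.
\end{equation*}
Define
\begin{equation*}
k_j(x)=-\sum_{n\geq1}\frac{e^{(\lambda-\omega_n^2)\tau}g_{nj}}{\phi_n(1)}\phi_n(x).
\end{equation*}
These gains are bounded in $L^2(0,1)$, uniformly in $j$. After $t_1$, the input \eqref{lin} satisfies \eqref{mom} for $v=\hat u[t_1]=u[t_1]$. Therefore $u[T]=0$, and \eqref{stab} follows from \eqref{modes}.\fin

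\end{document}
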